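\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Generic Nonsingularity Theorems for Optimal Control\\
with Recursive Utilities and Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A deterministic singular arc can survive every $C^2$-small perturbation of the
cost. We show that noise changes this, even if one Brownian motion drives a state
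of high dimension. Consider a recursive problem with smooth deterministic
coefficients having bounded derivatives, a compact control domain, and an
uncontrolled diffusion coefficient that vanishes nowhere. After a generic $C^r$
perturbation of the generator, $2\le r<3$, and for almost every initial state, no
optimal control is singular on a region containing two points. For finite control
domains and for single-input affine problems the range is $2\le r<4$. No
convexity, ellipticity or bracket condition is needed. The main step is to prove
that, for almost every initial state, the martingale integrand in the first-order
adjoint equation of an optimal control is itself a semimartingale. We also obtain
a $C^\infty$ genericity theorem for optimal controls with quadratic growth, when
the control acts additively and commutes with the noise and the generator
satisfies a separation condition. The general $C^\infty$ case is left open.
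\end{abstract}

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\mathcal F,\mathbb P)$, and let $\{\mathcal F_t\}_{0\le t\le T}$ be its
augmented filtration. We study the system
\begin{align}
x(t)&=x_0+\int_0^t b(s,x(s),u(s))\,ds+\int_0^t\sigma(s,x(s))\,dW_s,\label{sde}\\
y(t)&=h(x(T))+\int_t^T f(s,x(s),y(s),z(s),u(s))\,ds-\int_t^T\ip{z(s)}{dW_s}.\label{bsde}
\end{align}
Here $x,y,z$ take values in $\R^n,\R,\R^d$, and the coefficients are
deterministic. A control is admissible if it is predictable with values in a given
compact set $U\subset\R^m$.

\begin{problem}\label{prob}
Minimize the recursive cost $J(u):=y(0)$ over all admissible controls.
\end{problem}

An optimal control minimizes a Hamiltonian $v\mapsto H(t,v)$. It is called
singular on a region of $U$ when all points of that region give the minimal value,
and the first-order maximum principle then fails to identify it. Dong and Meng
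\cite{DM} found a second-order condition for the singular optimal controls of
Problem~\ref{prob}. This paper asks when such controls occur at all. Are they a
stable feature of stochastic problems, or do they require special data?

We first recall what is known. Deterministic singular controls have a large theory
\cite{GK,BJ,ABDL}, and their generic properties are studied in \cite{CJT}. They
cannot in general be removed by perturbing the cost (see Example~1). In stochastic
control, the general first-order principle is due to Peng \cite{Pe90}, and its
recursive version to Hu \cite{Hu}. Second-order conditions begin with Tang
\cite{Ta}. They were developed in \cite{BS,ZZ1,ZZ2,FZZ}, and for recursive
utilities in \cite{DM,Zh}. The pointwise conditions in these works take singularity
as a hypothesis. For uniformly elliptic noise and a classical cost, every
measurable selection of minimizers in the Bellman equation is an optimal feedback,
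so ties do no harm \cite{FR}. For degenerate noise this argument fails, because the
control may hold the state on a set of Lebesgue measure zero. We know of no
genericity theorem for singular controls in that setting.

The obstacle is the second component $q$ of the adjoint process $(p,q)$. In the
deterministic theory one differentiates the switching function repeatedly along a
singular arc. Here one application of It\^o's formula produces $q$, which BSDE
theory supplies only as a square integrable process. If the value function $V$ is
smooth, then $q=V_{xx}\sigma$. Without smoothness, the known relations between the
adjoint processes and $V$ are inclusions and inequalities \cite[Chapter~5]{YZ},
\cite{NSW}.

We prove three theorems. The first two assume smooth coefficients with bounded
derivatives, and put no restriction on $n$, $d$ or the rank of $\sigma$.
\begin{itemize}
\item For almost every $x_0$ and every optimal control, $q=\Pi\sigma$ with $\Pi$ a
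symmetric matrix-valued semimartingale (Theorem~\ref{thm1}).
\item Add $\ip{\psi(x)}{u}$ to the generator, with $\psi$ generic in $C^r$,
$2\le r<3$. Then, for almost every $x_0$, two given control values can tie along
an optimal trajectory only where $\sigma=0$, up to a null set. This extends to
$r<4$ for finite $U$ and for single-input affine problems. One residual set of
perturbations serves all systems (Theorem~\ref{thm2}).
\item Suppose that the control acts additively and commutes with the noise, and
that the generator satisfies Assumption~\ref{a3}. Then, for each pair of control
values with different drifts, a generic $C^\infty$ function of the state alone
removes these ties from all optimal controls with quadratic growth
(Theorem~\ref{thm3}).
\end{itemize}
For nowhere vanishing $\sigma$ we deduce generic bang-bang principles. For finite
$U$ and a classical cost we also deduce generic existence of weak optimal controls
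without convexity. The deterministic counterparts of both statements are false.

Theorem~\ref{thm2} uses the limited smoothness of a generic $C^r$ function in an
essential way. Theorem~\ref{thm3} shows that the phenomenon is also present for
smooth costs, but only in a smaller class of problems. We do not settle the general
case for $r\ge4$.

Two ideas are taken from earlier work. In deterministic control, a lower quadratic
bound on the value function propagates forward along optimal trajectories
\cite{CFS}; we start from a stochastic form of this fact. The correlated copies in
Lemma~\ref{zero} come from Tsirelson \cite{Ts} and from Warren's study of sticky
Brownian motion \cite{Wa}.

Section 2 states the assumptions and results. Section 3 estimates the variations
caused by a change of the initial state or of the cost. The theorems are proved in
Section 4, and Section 5 contains examples.

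\section{Formulation of the Problem and the Main Results}
\subsection{Notations}

We write $A^*$ for a transpose, $e_l$ for the unit vectors, and $\sigma^j,q^j$ for
the columns of $\sigma,q$. Gradients are columns, and $b_x,\sigma^j_x$ are Jacobian
matrices. A coefficient written without arguments is evaluated along the control
under discussion. For processes, ``a.e.'' and ``in measure'' refer to
$dt\times d\mathbb P$. The total variation of a process $A$ on $[0,T]$ is
$\Var(A)$, and
\[
\|X\|_\kappa:=\Big(\E\Big(\int_0^T|X(t)|^2dt\Big)^{\kappa/2}\Big)^{1/\kappa}.
\]
The constant $C$ may change from line to line.

The Fr\'echet space $C_b^\infty$ consists of the smooth functions on $\R^n$ that
are bounded together with each derivative. Its closure in the usual $C^r$ norm (a
H\"older norm if $r$ is not an integer) is the Banach space $\mathcal C^r$. A set is
residual if it contains a countable intersection of dense open sets. Residual sets
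in these spaces are dense.

\subsection{Basic Assumptions}

\begin{assumption}\label{a1}
The functions $b,\sigma,f,h$ are continuous. The functions $b,\sigma$ are
$C^\infty$ in $x$, and each of their $x$-derivatives of positive order is bounded.
The functions $f,h$ are $C^2$ in $(x,y,z)$, with bounded first and second
derivatives.
\end{assumption}

\begin{assumption}\label{a2}
For every $u\in U$, the functions $b,\sigma,f$ are $C^\infty$ in $(t,x,y,z)$.
\end{assumption}

In Theorem~\ref{thm3} these are replaced by the following assumption, which allows
quadratic costs.

\begin{assumption}\label{a3}
We have $b=b_0(t,x)+Bu$ with a constant matrix $B$, and $f=f(t,x,y,z)$. Moreover
$\sigma_x^jB=0$ for all $j$, and $B^*f_x$ does not depend on $z$. All coefficients
are $C^\infty$, and $|f_x|\le C(1+|x|)$. The following are bounded: $f_y$ and $f_z$;
the $x$-derivatives of $b_0,\sigma$ of orders $1,2,3$; and the $(x,y,z)$-derivatives
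of $f,h$ of orders $2,3$.
\end{assumption}

Let $y^{t,x,u}$ be the cost process when the state starts from $x$ at time $t$, and
put $V(t,x):=\essinf_u y^{t,x,u}(t)$. We shall use the following known facts.

\begin{lemma}\label{known}
\begin{enumerate}
\item[(a)] {\rm\cite{BDHPS}} For two Lipschitz BSDEs, possibly vector-valued, and
$\kappa>1$,
\[
\E\sup_t|\Delta Y(t)|^\kappa+\|\Delta Z\|_\kappa^\kappa
\le C\,\E\Big[|\Delta Y(T)|^\kappa+\Big(\int_0^T|\Delta g|\,dt\Big)^\kappa\Big].
\]
Here $\Delta g$ is the difference of the generators along one of the two solutions.
The estimate also holds conditionally on $\mathcal F_t$, on the interval $[t,T]$.
\item[(b)] {\rm\cite{BL,Pe99}} Under Assumption~\ref{a1}, $V$ is deterministic,
continuous, and uniformly Lipschitz in $x$. If $X$ is a state process for a control
$u$, then $Y(t):=V(t,X(t))$ satisfies
\begin{equation}\label{dm}
dY=-f(t,X,Y,Z,u)\,dt+dK+\ip{Z}{dW},\qquad Y(T)=h(X(T)),
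\end{equation}
where $\|Z\|_2<\infty$ and $K$ is adapted, continuous, nondecreasing and square
integrable, with $K(0)=0$. Along an optimal control, $y(t)=V(t,x(t))$.
\item[(c)] {\rm\cite{CS}} A sequence of nonnegative c\`adl\`ag supermartingales with
uniformly bounded initial values has forward convex combinations that converge in
probability, at every time, to a nonnegative optional strong supermartingale. The
limit agrees a.e.\ with a c\`adl\`ag supermartingale.
\end{enumerate}
\end{lemma}

Part (b) is the dynamic programming principle combined with Peng's nonlinear
Doob--Meyer decomposition. Its last assertion follows from strict comparison. For
Tanaka's formula and the occupation formula we refer to \cite[Chapter~IV]{Pr}.

\subsection{The Main Results}

As in \cite{Hu,DM}, the first-order adjoint equation of a control is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp&=-\Big\{b_x^*p+f_x+f_yp+\sum_{j=1}^d\Big[(\sigma_x^j)^*q^j
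+f_{z^j}\big((\sigma_x^j)^*p+q^j\big)\Big]\Big\}dt+q\,dW,\\
p(T)&=h_x(x(T)).
\end{aligned}\right.
\end{equation}
We drop from the Hamiltonian the term $\tr(q^*\sigma)$, which does not involve the
control, and set
\[
H(t,v):=\ip{p(t)}{b(t,x(t),v)}+f(t,x(t),y(t),z(t),v).
\]
The first-order maximum principle \cite{Hu,DM} says that an optimal control
satisfies $H(t,u(t))=\min_{v\in U}H(t,v)$ a.e.

\begin{definition}
A control \emph{separates} $v,v'\in U$ if
\[
H(t,v)\ne H(t,v')\quad\text{a.e.\ on the set }\{(t,\omega):\sigma(t,x(t))\neq0\}.
\]
\end{definition}

If $\sigma$ vanishes nowhere, such a control is not singular in the sense of
\cite{Ta,DM} on any region containing $v$ and $v'$, even during a set of positive
measure.

Call $x_0$ \emph{regular} if there are $\pi\in\R^n$ and $C$ such that
\[
|V(0,x_0+a)-V(0,x_0)-\ip{\pi}{a}|\le C|a|^2\qquad(|a|\le1).
\]

\begin{theorem}\label{thm1}
Let Assumption~\ref{a1} hold. Then Lebesgue almost every $x_0$ is regular. For every
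optimal control starting from a regular point, there is a c\`adl\`ag semimartingale
$\Pi$ with values in the symmetric $n\times n$ matrices such that
\[
z(t)=\sigma(t,x(t))^*p(t),\qquad q(t)=\Pi(t)\sigma(t,x(t))\qquad\text{a.e.}
\]
\end{theorem}

\begin{theorem}\label{thm2}
For $2\le r<4$ there is a residual set
$\mathcal R^r\subset\mathcal C^r(\R^n;\R^m)$, depending only on $n,m,r$, with the
following property. Let Assumptions~\ref{a1} and~\ref{a2} hold, together with one
of these conditions:
\begin{enumerate}
\item[(i)] $r<3$;
\item[(ii)] $U$ is finite;
\item[(iii)] $m=1$, and $b,f$ are affine in $u$.
\end{enumerate}
Let $\psi\in\mathcal R^r$, and replace $f$ by $f^\psi:=f+\ip{\psi(x)}{u}$. Then, for
almost every $x_0$, every optimal control separates every two distinct points of $U$.
\end{theorem}

\begin{corollary}\label{cor1}
In Theorem~\ref{thm2}, suppose that $\sigma$ vanishes nowhere. Then the following
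hold for $\psi\in\mathcal R^r$ and almost every $x_0$.
\begin{enumerate}
\item[(a)] If $U$ is finite, or if $U$ is a polytope and $b,f$ are affine in $u$,
then every optimal control is a.e.\ the unique minimizer of its Hamiltonian. In the
second case it takes its values in the vertices of $U$.
\item[(b)] If $r<3$, $U=\{e_1,\dots,e_m\}$, and $f$ does not depend on $(y,z)$, then
a $U$-valued optimal control exists in the weak sense, that is, on some filtered
probability space carrying a Brownian motion.
\end{enumerate}
\end{corollary}

Every finite control domain can be labelled as in (b).

We say that an optimal control $u$ has \emph{quadratic growth} with constant $c>0$ if
\begin{equation}\label{growth}
J(u')-J(u)\ge c\,\E\Big[\int_0^T|x'(t)-x(t)|^2dt+|x'(T)-x(T)|^2\Big]
\end{equation}
for every admissible $u'$, with state $x'$. If $h=0$, the terminal term is omitted.

\begin{theorem}\label{thm3}
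Let Assumption~\ref{a3} hold. Fix any $x_0$, and $v,v'\in U$ with $Bv\ne Bv'$. For
all $\psi$ in a residual subset of $C_b^\infty(\R^n;\R)$, every optimal control with
quadratic growth for the generator $f+\psi(x)$ separates $v$ and $v'$.
\end{theorem}

\begin{corollary}\label{cor2}
Let Assumption~\ref{a3} hold and fix $x_0$. Suppose that $U$ is a polytope, $B$ is
injective, $b_0,\sigma$ are affine in $x$, and $\sigma$ vanishes nowhere. Let
$f=\ell(t,x)+g(t,y)$ with $g$ convex in $y$ and $\ell_{xx}\ge\varepsilon I$ for some
$\varepsilon>0$, and let $h_{xx}\ge\varepsilon I$ or $h=0$. Then, for all $\psi$ in a
residual subset of $\{\psi\in C_b^\infty:\|\psi_{xx}\|_\infty<\varepsilon\}$, the
problem with generator $f+\psi$ has a unique optimal control, and this control takes
its values in the vertices of $U$.
\end{corollary}

\section{Variations of the Initial State and of the Cost}

In the next two lemmas Assumption~\ref{a1} is in force. Fix a control $u$ with its
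processes $(x,y,z,p,q)$. Let $X^a$ be the state that starts from $x_0+a$ under the
\emph{same} control process, and put $\delta:=X^a-x$. We choose a version for which
$a\mapsto X^a(t)$ is a smooth diffeomorphism, with derivatives continuous in $(t,a)$
\cite[Section~4.6]{Ku}.

Let $\Q$ be the Girsanov measure under which $W^\Q:=W-\int_0^\cdot f_z\,dt$ is a
Brownian motion, and let $\gamma(t):=\exp\int_0^tf_y\,ds$. By Lemma~\ref{known}(a),
$p$ is bounded and every $\|q\|_\kappa$ is finite, uniformly in $u$. The density of
$\Q$ has moments of all orders, so H\"older's inequality gives
\begin{equation}\label{basic}
\E^\Q\Big[\sup_t|\delta(t)|^2+\int_0^T(1+|q|^2)|\delta|^2dt\Big]\le C|a|^2.
\end{equation}

\begin{lemma}\label{exp}
Let $(Y,Z,K)$ satisfy \eqref{dm} with $X=X^a$, and suppose that $|Y-y|\le C|\delta|$.
Define
\begin{align*}
w&:=Y-y-\ip{p}{\delta},\\
\zeta^j&:=Z^j-z^j-\ip{q^j}{\delta}-\ip{p}{\sigma^j(t,X^a)-\sigma^j(t,x)}.
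\end{align*}
Then
\begin{equation}\label{weq}
dw=dK-(f_yw+\varrho)\,dt+\ip{\zeta}{dW^\Q},\qquad
\E^\Q\int_0^T(|\varrho|+|\zeta|^2)\,dt\le C|a|^2,
\end{equation}
for some process $\varrho$. Moreover,
\begin{equation}\label{west}
\Big|w(0)+\E^\Q\int_0^T\gamma\,dK\Big|\le C|a|^2,\qquad
\sup_t\E^\Q|w(t)|\le C\big(|a|^2+\E^\Q K(T)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ denote a value along $(X^a,Y,Z)$ minus the value along $(x,y,z)$.
It\^o's formula and \eqref{adj} give the equation in \eqref{weq}, with
\begin{align*}
\varrho={}&\Delta f-\ip{f_x}{\delta}-f_y(Y-y)-\ip{f_z}{Z-z}\\
&+\ip{p}{\Delta b-b_x\delta}+\sum_j\ip{q^j+f_{z^j}p}{\Delta\sigma^j-\sigma^j_x\delta}.
\end{align*}
Put $\Lambda:=|\zeta|+(1+|q|)|\delta|$. We have $|Z-z|\le C\Lambda$ and
$|w|\le C|\delta|$. The bounds on the first and second derivatives therefore give
$|\varrho|\le C\min(\Lambda,\Lambda^2)$.

Let $\tau$ be a stopping time for which $\int_0^\tau|\zeta|^2dt$ is bounded, and let
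$I^2:=\E^\Q\int_0^\tau|\zeta|^2dt$. Solving the equation for $K(\tau)$, and using
$|\varrho|\le C\Lambda$ and \eqref{basic}, we get $\E^\Q K(\tau)^2\le C(|a|+I)^2$.
It\^o's formula for $w^2$ now gives
\[
I^2\le\E^\Q w(\tau)^2+2\E^\Q\Big[\sup_t|w|\Big(K(\tau)+\int_0^\tau|f_yw+\varrho|\,dt\Big)\Big]
\le C|a|(|a|+I).
\]
Hence $I\le C|a|$. Let $\tau\uparrow T$ and use $|\varrho|\le C\Lambda^2$ to complete
the proof of \eqref{weq}. Finally, $|w(T)|\le C|\delta(T)|^2$ and
\[
\gamma(t)w(t)=\E^\Q\Big[\gamma(T)w(T)+\int_t^T\gamma\,(\varrho\,ds-dK)\,\Big|\,\mathcal F_t\Big].
\]
This proves \eqref{west}.
\end{proof}

\begin{lemma}\label{grad}
The function $V(t,\cdot)$ is semiconcave, uniformly in $t$. For almost every $a$, the
process $Z$ in the decomposition \eqref{dm} of $V(t,X^a(t))$ equals
$\sigma(t,X^a(t))^*V_x(t,X^a(t))$ a.e.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{exp} from the initial time $t$, conditionally on $\mathcal F_t$, with
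$K=0$ and $Y$ the cost process of $X^a$. The hypothesis $|Y-y|\le C|\delta|$ follows
from Lemma~\ref{known}(a). Adding the results for $a$ and $-a$ gives
\[
V(t,x+a)+V(t,x-a)\le 2y^{t,x,u}(t)+C|a|^2.
\]
Take the essential infimum over $u$ to obtain semiconcavity.

Since $a\mapsto X^a(t)$ is a diffeomorphism, Fubini's theorem shows that, for almost
every $a$, $V(t,\cdot)$ is differentiable at $X^a(t)$ a.e. Fix such an $a$, write
$X=X^a$, and set $G_s(t):=(W_{t+s}-W_t)/\sqrt s$. As $s\downarrow0$,
\begin{equation}\label{inc1}
s^{-1/2}\big(Y(t+s)-Y(t)\big)-\ip{Z(t)}{G_s(t)}\to0\quad\text{in }L^2(dt\times d\mathbb P).
\end{equation}
For the stochastic integral this follows from continuity of translations in $L^2$.
For the continuous finite variation part $A$, it follows because
$s^{-1}\int|A(t+s)-A(t)|^2dt$ is at most $\Var(A)$ times the modulus of continuity of
$A$ at $s$.

The difference $V(t+s,X(t+s))-V(t+s,X(t))$ is the product of $X(t+s)-X(t)$ with a
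supergradient of $V(t+s,\cdot)$ at an intermediate point. These supergradients are
bounded. They tend to $V_x(t,X(t))$ wherever this gradient exists, since $V$ is
continuous and uniformly semiconcave. Thus, again in $L^2$,
\begin{equation}\label{inc2}
s^{-1/2}\big(Y(t+s)-V(t+s,X(t))\big)-\ip{\sigma(t,X(t))^*V_x(t,X(t))}{G_s(t)}\to0.
\end{equation}
Subtract \eqref{inc1} from \eqref{inc2}, multiply by $G_s(t)$, and condition on
$\mathcal F_t$. The $\mathcal F_t$-measurable term $Y(t)-V(t+s,X(t))$ drops out, and the
assertion follows.
\end{proof}

We next keep $x_0$ fixed and vary the cost.

\begin{lemma}\label{stab}
Let Assumption~\ref{a3} hold, and let $\|\psi\|_{C^3},\|\psi'\|_{C^3}\le l$. Let $u,u'$
be optimal for the generators $f+\psi$ and $f+\psi'$, and let $u$ have quadratic growth
with constant $1/l$. Then
\[
\|(x,y,z,p,q)-(x',y',z',p',q')\|_{3/2}\le C_l\|\psi-\psi'\|_{C^1}.
\]
\end{lemma}

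\begin{proof}
All moments of $\sup_t|(x,y,p)|$ and all norms $\|(z,q)\|_\kappa$ are bounded,
uniformly over controls and over perturbations of norm at most $l$. Let $D^2$ be the
expectation in \eqref{growth}, and let $J_\psi$ be the cost for $f+\psi$. Growth at $u$
and optimality of $u'$ give
\begin{equation}\label{mixed}
D^2/l\le[J_\psi(u')-J_{\psi'}(u')]-[J_\psi(u)-J_{\psi'}(u)].
\end{equation}
Put $\psi_\lambda:=\psi'+\lambda(\psi-\psi')$. Differentiating the BSDE in $\lambda$,
we find
\[
J_\psi(u)-J_{\psi'}(u)=\int_0^1\E\int_0^T\Gamma_\lambda(t)\,(\psi-\psi')(x(t))\,dt\,d\lambda.
\]
Here $\Gamma_\lambda$ is the stochastic exponential of $\int f_y\,dt+\int\ip{f_z}{dW}$,
evaluated along $x$ and the cost process for $(u,\psi_\lambda)$. Define
$\Gamma'_\lambda$ in the same way for $u'$.

By Lemma~\ref{known}(a) with $\kappa=7/4$ and H\"older's inequality, the cost processes
for $(u,\psi_\lambda)$ and $(u',\psi_\lambda)$ differ by at most $CD$ in
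$\|\cdot\|_{7/4}$. The Burkholder--Davis--Gundy inequality then bounds the $L^{7/4}$
norm of $\sup_t|\log\Gamma_\lambda-\log\Gamma'_\lambda|$ by $CD$. Both exponentials have
all moments, so $\E\sup_t|\Gamma_\lambda-\Gamma'_\lambda|\le CD$. The right side of
\eqref{mixed} is therefore at most $CD\|\psi-\psi'\|_{C^1}$, and
$D\le C\|\psi-\psi'\|_{C^1}$.

Lemma~\ref{known}(a) now gives $\|(y,z)-(y',z')\|_{7/4}\le C\|\psi-\psi'\|_{C^1}$. Along
$(p,q)$, the generators of the two adjoint equations differ by at most
\[
C(1+|p|+|q|)\,|(x,y,z)-(x',y',z')|+C\|\psi-\psi'\|_{C^1}.
\]
Their terminal values differ by at most $CD$ in $L^2$. A last application of
Lemma~\ref{known}(a), with $\kappa=3/2$, proves the lemma.
\end{proof}

\section{Proof of the Main Results}
\subsection{Regularity of the Adjoint Process}

We prove Theorem~\ref{thm1}. Almost every $x_0$ is regular, by Lemma~\ref{grad} and
Alexandrov's theorem. Let $u$ be optimal from a regular point.

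Apply Lemma~\ref{exp} to $Y=V(t,X^a)$, which is allowed because $y=V(t,x)$ and $V$ is
Lipschitz. Write $w(t,a)$ and $\zeta(t,a)$ for the resulting processes, so that
\[
w(t,a)=V(t,X^a(t))-V(t,x(t))-\ip{p(t)}{X^a(t)-x(t)}.
\]
The first inequality in \eqref{west} gives $w(0,a)\le C|a|^2$, so $p(0)=\pi$.
Regularity then gives $|w(0,a)|\le C|a|^2$. Using \eqref{west} again,
\begin{equation}\label{small}
\E^\Q K(T)+\sup_t\E^\Q|w(t,a)|\le C|a|^2\qquad(|a|\le1).
\end{equation}

For a smooth function $\eta$ supported in the unit ball and $0<\varepsilon<1$, define
\[
w^\varepsilon_\eta(t):=\varepsilon^{-2}\!\int w(t,\varepsilon a)\eta(a)\,da,\qquad
\zeta^\varepsilon_\eta(t):=\varepsilon^{-2}\!\int\zeta(t,\varepsilon a)\eta(a)\,da.
\]
By \eqref{weq}, \eqref{small} and the stochastic Fubini theorem,
\begin{equation}\label{quasi}
w^\varepsilon_\eta=M+A,\qquad dM=\ip{\zeta^\varepsilon_\eta}{dW^\Q},\qquad
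\E^\Q\big[|M(T)|+\Var(A)\big]\le C_\eta,
\end{equation}
where $M$ is a $\Q$-martingale and $A(0)=0$. The weak type inequality for the quadratic
variation shows that $\int_0^T|\zeta^\varepsilon_\eta|^2dt$ is bounded in probability,
uniformly in $\varepsilon$. In the rest of this proof, $O(\varepsilon^k)$ means
$\varepsilon^k$ times a family that is bounded in measure. Thus
$\zeta^\varepsilon_\eta=O(1)$, and
$\int_{|a|\le1}|w(t,\varepsilon a)|\,da=O(\varepsilon^2)$.

Let $\Phi(t,a)$ be the Jacobian matrix of $a\mapsto X^a(t)$, and put
$\theta^j(t,a):=\Phi(t,a)^{-1}\sigma^j(t,X^a(t))$. The function $w(t,\cdot)$ is locally
Lipschitz, with gradient $w_a=\Phi^*(V_x(t,X^a)-p)$. Lemma~\ref{grad} therefore gives,
for almost every $(t,\omega,a)$,
\[
\zeta^j(t,a)=\ip{w_a(t,a)}{\theta^j(t,a)}+\big(\ip{p}{\sigma^j(t,x)}-z^j\big)-\ip{q^j}{X^a-x}.
\]
Evaluate this at $\varepsilon a$, multiply by $\eta(a)$, and integrate in $a$, by parts
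in the first term. The derivatives of $\theta^j$ and $X^a$ in $a$ are pathwise bounded
for $|a|\le1$. Writing $\Phi,\theta^j$ for their values at $a=0$, we obtain
\begin{equation}\label{ident}
\big(\ip{p}{\sigma^j}-z^j\big)\int\eta\,da
-\varepsilon\sum_{l=1}^n\theta^j_l\,w^\varepsilon_{\partial_l\eta}
-\varepsilon\Big\langle\Phi^*q^j,\int a\,\eta\,da\Big\rangle=O(\varepsilon^2).
\end{equation}
Choose $\eta_0$ with $\int\eta_0=1$. Taking $\eta=\eta_0$ and letting
$\varepsilon\to0$ proves $z=\sigma^*p$. Next take $\eta=\partial_i\eta_0$, for which
$\int\eta=0$ and $\int a\eta=-e_i$. With the symmetric matrix
$\Xi^\varepsilon:=(w^\varepsilon_{\partial_i\partial_l\eta_0})_{i,l}$, equation
\eqref{ident} becomes
\begin{equation}\label{qeps}
\Phi^*q=\Xi^\varepsilon\Phi^{-1}\sigma+O(\varepsilon).
\end{equation}

Each entry of $\Xi^\varepsilon$ is a difference of two nonnegative $\Q$-supermartingales
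with bounded initial values. Indeed, if $A=A^+-A^-$ is the Jordan decomposition in
\eqref{quasi}, we may take
\[
\E^\Q\big[M(T)^\pm+\Var(A)\,\big|\,\mathcal F_t\big]-A^\mp(t).
\]
Choose a sequence $\varepsilon\to0$ along which the error in \eqref{qeps} tends to zero
a.e. Apply Lemma~\ref{known}(c) in turn to these finitely many sequences of
supermartingales, each time passing to a subsequence that converges a.e. Forward convex
combinations preserve a.e.\ convergence. We obtain convex combinations of the
$\Xi^\varepsilon$ that converge a.e.\ to a symmetric c\`adl\`ag semimartingale $\Xi$, and
$\Phi^*q=\Xi\Phi^{-1}\sigma$. Since $\Q$ and $\mathbb P$ are equivalent,
$\Pi:=(\Phi^{-1})^*\Xi\Phi^{-1}$ has the required properties. \qed

\subsection{Level Sets of Semimartingales}

The drift of an It\^o process need not vanish on its zero set, as sticky Brownian motion
shows. The next lemma excludes this behaviour in our setting.

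\begin{lemma}\label{zero}
Let $d\phi=\mu\,dt+\ip{\nu}{dW}$ be an It\^o process in the filtration of $W$. Then
$\nu=0$ and $\mu=0$ a.e.\ on $\{\phi=0\}$.
\end{lemma}

\begin{proof}
The assertion on $\nu$ is a consequence of the occupation formula. By stopping, we may
assume that $\phi$ and $\int_0^T(|\mu|+|\nu|^2)\,dt$ are bounded. Tanaka's formula for
$Y:=\phi^+$ reads
\[
dY=1_{\{\phi>0\}}d\phi+\lambda\,dt+dL,
\]
where $\lambda\,dt$ and $dL$ are the absolutely continuous and singular parts of the
local time term. Both are nonnegative and carried by $\{\phi=0\}$. It suffices to prove
$\lambda=0$. The same result for $\phi^-$ then shows that $1_{\{\phi=0\}}\mu\,dt$ is a
singular measure, and hence zero. Put $\bar\mu:=1_{\{\phi>0\}}\mu+\lambda$.

On a product space let $W':=\rho W+\sqrt{1-\rho^2}\,\widetilde W$, where $0<\rho<1$ and
$\widetilde W$ is an independent Brownian motion. A prime denotes the same functional of
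$W'$. With $\kappa:=1/(1+\rho)\in(1/2,1)$ and $\varepsilon>0$, define
\[
Y_1:=Y+\varepsilon,\qquad Y_2:=Y'+\varepsilon,\qquad
Y_3:=\varepsilon^{1/2-\kappa}(Y_1Y_2)^\kappa,\qquad
R_\varepsilon:=\frac{Y_3}{Y_1\wedge Y_2}.
\]
The second-order term in It\^o's formula for $Y_3$ is nonpositive, because
$\kappa\rho=1-\kappa$ and so
\[
\tfrac12(\kappa-1)(s_1^2+s_2^2)+\kappa\rho\,s_1s_2=-\tfrac12(1-\kappa)(s_1-s_2)^2 .
\]
The two first-order coefficients $\kappa Y_3/Y_i$ lie in $[0,R_\varepsilon]$. By Tanaka's
formula, the differential of $N:=\min(Y_1,Y_2,Y_3)$ is at most that of the process
attaining the minimum, where $Y_3$ is used on $\{R_\varepsilon<1\}$. Hence, for $s<t$ and
$E\in\mathcal F_s$,
\begin{align*}
\E\big[1_E(N(t)-N(s))\big]\le\E\,1_E\int_s^t\Big\{
\big[&1_{\{R_\varepsilon\ge1\}}(\bar\mu\vee\bar\mu')\\
&+1_{\{R_\varepsilon<1\}}R_\varepsilon(|\bar\mu|+|\bar\mu'|)\big]d\tau+dL+dL'\Big\}.
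\end{align*}
As $\varepsilon\to0$, we have $R_\varepsilon=\varepsilon^{\kappa-1/2}\to0$ on
$\{Y=Y'=0\}$. Elsewhere
$R_\varepsilon\ge\varepsilon^{1/2-\kappa}(Y\vee Y')^{2\kappa-1}\to\infty$. Dominated
convergence gives
\[
\E\big[1_E\big((Y\wedge Y')(t)-(Y\wedge Y')(s)\big)\big]
\le\E\,1_E\int_s^t\big\{1_{\{Y+Y'>0\}}(\bar\mu\vee\bar\mu')\,d\tau+dL+dL'\big\}.
\]

Now let $\rho\to1$. For every integrable functional $F$ we have $F(W')\to F(W)$ in $L^1$,
by approximation with bounded continuous functionals. The same holds for integrable
processes, in particular for $\bar\mu$ and $1_{\{Y>0\}}$. We obtain
\[
\E\,1_E\int_s^t(\bar\mu\,d\tau+dL)\le\E\,1_E\int_s^t\big(1_{\{Y>0\}}\bar\mu\,d\tau+2\,dL\big).
\]
Thus $L-\int_0^\cdot\lambda\,d\tau$ is a continuous submartingale of finite variation, and
so it is nondecreasing. Since $dL$ is singular, $\lambda=0$.
\end{proof}

We now define the residual set of Theorem~\ref{thm2}. Let
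$k:=\lfloor r\rfloor-1\in\{1,2\}$, and fix $s$ with $r<s<k+2$. Say that
$\psi\in\mathcal R^r$ if, for every $i\le m$ and $l\le n$, there are infinitely many
integers $N$ for which
\begin{equation}\label{decomp}
\psi(x)=\psi_N(x)+N^{-s}\cos(Nx_l)\,e_i+\rho_N(x),\qquad
\|\psi_N\|_{C^4}\le\log N,\quad\|\rho_N\|_{C^r}<N^{-3},
\end{equation}
with $\psi_N\in C_b^\infty$. For fixed $i,l,N_0$, the set of $\psi$ that admit
\eqref{decomp} for some $N\ge N_0$ is a union of open balls. It is dense, because
$C_b^\infty$ is dense and $\|N^{-s}\cos(Nx_l)\|_{C^r}\to0$. Hence $\mathcal R^r$ is
residual.

\begin{lemma}\label{rough}
Let $\psi\in\mathcal R^r$ and $\chi:=\ip{\psi}{\xi}$, where $\xi\in\R^m\setminus\{0\}$.
Let $\mathcal A$ be a homogeneous differential operator of order $k$ in $x$, with
coefficients smooth in $(t,x)$, and let $\alpha_l$ be its coefficient of $\partial_l^k$.
Let $x(\cdot)$ solve \eqref{sde} and let $R$ be a c\`adl\`ag semimartingale, on any
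filtered probability space. Then, for every $l$,
\[
\alpha_l(t,x(t))\,\sigma(t,x(t))^*e_l=0\quad\text{a.e.\ on }
S:=\{\mathcal A\chi(t,x(t))=R(t)\}.
\]
\end{lemma}

\begin{proof}
After scaling we may assume that $\xi_i=1$ for some $i$. Let $N\to\infty$ through the
integers for which \eqref{decomp} holds. Here $O(\cdot)$ allows a finite random constant
that does not depend on $t$ or $N$. Put
\[
c_N(t):=\alpha_l(t,x(t))\cos^{(k)}(Nx_l(t)),\qquad
\varsigma(t):=|\sigma(t,x(t))^*e_l|^2,\qquad M_N:=N^{k+2-s}.
\]
Consider the semimartingale that contains only half of the oscillating term:
\[
D_N(t):=\mathcal A\ip{\psi_N}{\xi}(t,x(t))+\tfrac12N^{k-s}c_N(t)-R(t).
\]
Since $s-k<2$, we have $N^{s-k}D_N=-c_N/2+O(1/N)$ on $S$. Consequently
\begin{equation}\label{sign}
-\sgn(D_N)\,c_N\ge(1_S-1_{S^c})|c_N|-O(1/N).
\end{equation}

The drift and diffusion coefficients of the first term of $D_N$ are $O(\log N)$. The second
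term has drift $-\frac14M_N\varsigma c_N+O(M_N/N)$ and diffusion coefficient $O(M_N/N)$.
For $t_1<t_2$, Tanaka's formula gives
\[
\int_{(t_1,t_2]}\sgn(D_N(t-))\,dD_N(t)\le|D_N(t_2)|=O(\log N).
\]
Divide by $M_N$, which is a positive power of $N$. The integral against $R$ tends to zero
in probability, since its integrand is then bounded by $1/M_N$. So do all the other terms
except the leading drift. By \eqref{sign},
\begin{equation}\label{osc}
\int_{t_1}^{t_2}(1_S-1_{S^c})\,|c_N|\,\varsigma\,dt\le o(1)\quad\text{in probability}.
\end{equation}

By the occupation formula, the image of $\varsigma(t)\,dt$ under $t\mapsto x_l(t)$ is almost
surely absolutely continuous. This remains true after multiplying $\varsigma$ by a bounded
function of $t$. The Riemann--Lebesgue lemma therefore allows us to replace
$|\cos^{(k)}(Nx_l)|$ by its mean $2/\pi$ in the limit of \eqref{osc}. Almost surely, for
all rational $t_1<t_2$,
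\[
\int_{t_1}^{t_2}(1_S-1_{S^c})\,|\alpha_l|\,\varsigma\,dt\le0.
\]
By Lebesgue's differentiation theorem, $\alpha_l\varsigma=0$ a.e.\ on $S$.
\end{proof}

\subsection{Generic Nonsingularity in Finite Smoothness}

We prove Theorem~\ref{thm2}. The generator $f^\psi$ satisfies Assumption~\ref{a1}. Let
$x_0$ be regular for the perturbed problem, let $u$ be optimal, and let $v\ne v'$. By
Theorem~\ref{thm1} and Assumption~\ref{a2}, we may take $z=\sigma^*p$ and regard $q$ as a
c\`adl\`ag semimartingale. Define
\[
\mathsf H(t,x,y,p,u):=\ip{p}{b(t,x,u)}+f^\psi(t,x,y,\sigma(t,x)^*p,u).
\]
Equations \eqref{sde}, \eqref{bsde} and \eqref{adj} become
\begin{equation}\label{ham}
\begin{aligned}
dx&=\mathsf H_p\,dt+\sigma\,dW^\Q,\\
dy&=(\ip{p}{\mathsf H_p}-\mathsf H)\,dt+\ip{\sigma^*p}{dW^\Q},\\
dp&=-\Big(\mathsf H_x+\mathsf H_yp+\sum_j(\sigma_x^j)^*q^j\Big)dt+q\,dW^\Q.
\end{aligned}
\end{equation}
The difference $H(t,v)-H(t,v')$ agrees a.e.\ with
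\[
\phi(t):=\mathsf H(t,x,y,p,v)-\mathsf H(t,x,y,p,v').
\]
This is a smooth function of $(t,x,y,p)$ plus $\chi(x)$, where $\chi:=\ip{\psi}{v-v'}$.
Since $\chi\in C^2$, It\^o's formula gives
\begin{equation}\label{dphi}
\begin{aligned}
d\phi={}&\Big[\tfrac12\tr(\sigma\sigma^*\chi_{xx})+F\big(t,x,y,p,q,\psi(x),\psi_x(x);u(t)\big)\Big]dt\\
&+\sum_j\Big[\ip{\sigma^j}{\chi_x}+F^j(t,x,y,p,q)\Big]dW^{\Q,j},
\end{aligned}
\end{equation}
where the functions $F^j$, and $F(\cdot\,;u_0)$ for each $u_0\in U$, are smooth. By
Lemma~\ref{zero}, all brackets in \eqref{dphi} vanish a.e.\ on $S:=\{\phi=0\}$. (Passing
from $W$ to $W^\Q$ does not change the drift where the diffusion coefficients vanish.) We
must show that $\sigma=0$ a.e.\ on $S$.

Suppose first that $r<3$, so that $k=1$. On $S$, the process $\ip{\sigma^j}{\chi_x}$ equals
the semimartingale $-F^j(t,x,y,p,q)$. Apply Lemma~\ref{rough} with
$\mathcal A=\ip{\sigma^j}{\nabla}$. It gives $\ip{\sigma^j}{e_l}\,\sigma^*e_l=0$ a.e.\ on
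$S$ for all $j,l$, and hence $\sigma=0$ there.

Now let $3\le r<4$, so that $k=2$. Then $\psi_x(x(t))$ is a semimartingale, and so is
\[
R_{u_0}:=-F\big(t,x,y,p,q,\psi(x),\psi_x(x);u_0\big)
\]
for each fixed $u_0\in U$. Take $\mathcal A\chi:=\frac12\tr(\sigma\sigma^*\chi_{xx})$, for
which $\alpha_l=\frac12|\sigma^*e_l|^2$.

In case (ii), $S$ is covered, up to a null set, by the finitely many sets
$\{\mathcal A\chi=R_{u_0}\}$. Lemma~\ref{rough} applies to each of them.

In case (iii), write $\mathsf H=\mathsf H^0+u\mathsf H^1$, so that
$\phi=(v-v')\mathsf H^1$. By \eqref{ham}, the coefficient of $u(t)$ in the drift of
$\mathsf H^1$ is
\[
\ip{\mathsf H^1_x}{\mathsf H^1_p}+\mathsf H^1_y\big(\ip{p}{\mathsf H^1_p}-\mathsf H^1\big)
-\ip{\mathsf H^1_p}{\mathsf H^1_x+\mathsf H^1_yp}=-\mathsf H^1_y\,\mathsf H^1 .
\]
This vanishes on $S$. Thus $\mathcal A\chi=R_v$ a.e.\ on $S$, and Lemma~\ref{rough} applies
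again. \qed

\begin{proof}[Proof of Corollary~\ref{cor1}]
An affine function with distinct values at the vertices of a polytope has a unique minimizer,
and this minimizer is a vertex. So (a) follows from Theorem~\ref{thm2} and the first-order
maximum principle.

For (b), extend $b,f$ affinely to the simplex spanned by $U$. The extended problem has a weak
optimal control. On its probability space, $V(t,X^a)+\int_0^tf^\psi(s,X^a,u)\,ds$ is a
submartingale, and it is a martingale for $a=0$ \cite{ENJ}. By the argument for (a), it is
enough to check case (i) of Theorem~\ref{thm2} on this space.

Use the Doob--Meyer and Kunita--Watanabe decompositions in place of Lemma~\ref{known}(b). The
equations for $y,p,Y$ acquire square integrable martingale terms orthogonal to $W$. They affect
the proofs as follows.
\begin{itemize}
\item In Lemma~\ref{exp} we now have $\Q=\mathbb P$, $\gamma=1$, and directly
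$|\varrho|\le C(1+|q|)|\delta|^2$. The new martingale terms disappear under conditional
expectations. Hence \eqref{west}, \eqref{small} and the bound in \eqref{quasi} hold
conditionally on $\mathcal F_0$.
\item In Lemma~\ref{grad}, the increment of the orthogonal martingale is first removed from
\eqref{inc1}. Its product with $G_s(t)$ has conditional expectation zero, so $Z$ is identified
as before.
\item In \eqref{quasi}, $M$ includes the orthogonal part. We still have
$\int_0^T|\zeta^\varepsilon_\eta|^2dt\le[M]_T$.
\end{itemize}
Thus $q$ again agrees a.e.\ with a semimartingale. By the occupation formula, the
$dW$-coefficients of $\phi$ vanish a.e.\ on $\{\phi=0\}$. The case $r<3$ used only this fact
and Lemma~\ref{rough}, which holds on any filtered space.
\end{proof}

\subsection{Generic Nonsingularity for Smooth Costs}

We prove Theorem~\ref{thm3}. Put $\beta:=B(v-v')\neq0$, so that
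$H(t,v)-H(t,v')=\phi(t):=\ip{p(t)}{\beta}$. Since $\sigma_x^j\beta=0$, equation \eqref{adj}
gives
\[
d\phi=-\big(G+f_y\phi+\ip{f_z}{q^*\beta}\big)dt+\ip{q^*\beta}{dW},\qquad
G:=\ip{p}{b_x\beta}+\ip{f_x+\psi_x}{\beta}.
\]
By Lemma~\ref{zero}, $G=0$ a.e.\ on $\{\phi=0\}$. By Assumption~\ref{a3}, $G$ is a smooth
function of $(t,x,y,p)$. Its diffusion coefficients therefore vanish on the same set:
\begin{equation}\label{second}
\ip{\psi_{xx}(x)\beta}{\sigma^j}+\Theta^j=0\quad\text{a.e.\ on }\{\phi=0\},
\end{equation}
where
\[
\Theta^j:=\ip{q^j}{b_x\beta}+\ip{p}{b_{xx}(\beta,\sigma^j)}
+\ip{f_{xx}\beta}{\sigma^j}+z^j\ip{f_{xy}}{\beta}.
\]
We shall use that \eqref{second} contains second derivatives of $\psi$, whereas
Lemma~\ref{stab} involves only its $C^1$ norm.

Take $\theta\in\mathbb Z^n$ with $\ip{\theta}{\beta}\ne0$, and an integer $l\ge1$. Let
$E_{\theta,l}$ be the set of $\psi\in C_b^\infty$ with $\|\psi\|_{C^3}\le l$ that admit an
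optimal control with growth constant $1/l$ for which the set
\begin{equation}\label{set}
\{\phi=0,\ |x|\le l,\ |\sigma^*\theta|\ge1/l\}
\end{equation}
has measure at least $2/l$. Whenever $\sigma\ne0$, some such $\theta$ has
$\sigma^*\theta\ne0$. So these countably many sets cover all $\psi$ for which the conclusion
fails, and it suffices to show that each is nowhere dense.

The expected local times of $\ip{\theta}{x(\cdot)}$ are bounded, uniformly in the level and in
the control. By the occupation formula, the part of \eqref{set} on which
$|\cos(N\ip{\theta}{x})|<\varepsilon$ has measure at most $C\varepsilon$, for all $N\ge1$. Fix
$\varepsilon>0$ with $C\varepsilon\le1/l$, and an integer $k>2lT$. The constants below may
depend on $\theta,l,\varepsilon,k$, but not on $N$ or $\tau$.

Suppose that $E_{\theta,l}$ is dense in a neighbourhood of some $\psi_0$. Put
$\chi_N(x):=N^{-1}\cos(N\ip{\theta}{x})$. For each $N$ we can choose a small $\tau>0$ and
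$\psi_1,\dots,\psi_k\in E_{\theta,l}$ with
\[
\|\psi_i-\psi_0-i\tau\chi_N\|_{C^2}\le\tau\qquad(i=1,\dots,k).
\]
Then $\|\psi_i-\psi_{i'}\|_{C^1}\le C\tau$. For the control associated with $\psi_i$, let $S_i$
be the part of \eqref{set} on which $|\cos(N\ip{\theta}{x})|\ge\varepsilon$. Each $S_i$ has
measure at least $1/l$, and the whole space has measure $T$. By Bonferroni's inequality, some
intersection $S_i\cap S_{i'}$ with $i\ne i'$ has measure at least $T/k^2$.

Use unprimed processes for $i$ and primed processes for $i'$. Subtracting the two identities
\eqref{second}, we find on this intersection that
\[
\big|\sigma(t,x)^*(\psi_i-\psi_{i'})_{xx}(x)\beta\big|
\le C\Lambda\,\big|(x,y,z,p,q)-(x',y',z',p',q')\big|,
\]
where $\Lambda:=(1+|x|+|x'|)(1+|p|+|p'|)+|z|+|q|$. We have $\|\Lambda\|_3\le C$. By H\"older's
inequality and Lemma~\ref{stab}, the integral of the right side is at most $C\tau$. On $S_i$,
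the left side is at least
\[
\big(N\varepsilon|\ip{\theta}{\beta}|/l-C\big)\tau .
\]
Integrating over $S_i\cap S_{i'}$ and dividing by $\tau$ gives $N\le C$. This is false for
large $N$, and the theorem follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor2}]
The state is an affine function of the control. Compare the average of the cost processes of
$u$ and $u'$ with the cost process of $(u+u')/2$. The function $\ell+\psi$ is uniformly convex,
and $g$ is convex and Lipschitz in $y$. Linearizing the difference in $y$ therefore gives
\[
\tfrac12J(u)+\tfrac12J(u')-J\big(\tfrac12(u+u')\big)\ge cD^2,
\]
where $c>0$ and $D^2$ is the expectation in \eqref{growth}. In particular, $J$ is convex and
continuous on a closed bounded convex subset of $L^2(dt\times d\mathbb P)$, so it has a
minimizer. The inequality gives quadratic growth at this minimizer, and uniqueness because $B$
is injective. Apply Theorem~\ref{thm3} to every pair of vertices, and use the first-order
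maximum principle.
\end{proof}

\section{Examples}

\noindent\textbf{Example 1.} This example shows that the noise is responsible for our
conclusions. Take $\sigma=0$, $T=5$, $U=[-1,1]$, $h=0$, and
\[
dx=e_1u\,dt,\qquad f=\sqrt{1+x_1^2}+\psi_0(t,x)+u\,\psi_1(t,x),\qquad|x_1(0)|\le1.
\]
We claim that every optimal control is singular on $U$ during $[2,3]$, for \emph{all}
$\psi_0,\psi_1$ that are small enough in $C^2([0,5]\times\R^n)$.

The coordinates $x_2,\dots,x_n$ are constant, and we suppress them. Let
$\Psi(t,x_1):=\int_0^{x_1}\psi_1(t,a)\,da$ and $\tilde\ell:=\sqrt{1+x_1^2}+\psi_0-\Psi_t$. Then
\[
J(u)=\int_0^5\tilde\ell(t,x_1(t))\,dt+\Psi(5,x_1(5))-\Psi(0,x_1(0)).
\]
For small perturbations, $\tilde\ell(t,\cdot)$ is strictly convex on the reachable interval
$[-6,6]$. By the implicit function theorem its minimizer $\xi(t)$ is $C^1$, with
$|\xi|,|\dot\xi|<1/2$.

Optimal paths exist by compactness, and they satisfy $|x_1(5)|\le1$. Indeed, every path has
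$|x_1(t)|\ge(|x_1(0)|-t)^+$, and one admissible path attains equality. A path with
$|x_1(5)|>1$ also has $|x_1|\ge1/2$ on $[9/2,5]$, which costs a fixed positive amount more.

For given endpoints, the position at time $t$ must lie in the interval
\[
I(t):=\{a:|a-x_1(0)|\le t,\ |a-x_1(5)|\le5-t\}.
\]
The projection of $\xi(t)$ onto $I(t)$ is $1$-Lipschitz in $t$ and minimizes
$\tilde\ell(t,\cdot)$ on $I(t)$. So it is the only optimal path with these endpoints. On $[2,3]$
it equals $\xi$. There $u=\dot\xi$ is interior to $U$, and the Hamiltonian is constant in the
control. This proves the claim. With $U=\{-1,1\}$ the infimum is the same, and it is attained
for none of these perturbations.

Now let $n\ge2$ and add an arbitrarily small noise, $dx_2=\varepsilon\,dW$, leaving the
controlled coordinate free of noise. Take $\psi_0=0$ and $\psi_1=\psi_1(x)\in\mathcal R^3$. By
Corollary~\ref{cor1}(a), for almost every initial state every optimal control is bang-bang.

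\medskip
\noindent\textbf{Example 2.} Consider the linear-quadratic problem
\[
dx=(Ax+Bu)\,dt+\sigma\,dW,\qquad f=\ip{Qx}{x}-\lambda y,\qquad h=0,\qquad U=[-1,1]^m,
\]
with $B$ injective, $Q$ positive definite, $\lambda\in\R$, and $\sigma$ any nonzero constant
matrix. Corollary~\ref{cor2} applies without any controllability condition on $(A,B)$ or
$(A,\sigma)$. So the optimal control is bang-bang after a generic small $C^\infty$ perturbation
of the state cost.

The perturbation cannot be omitted. For $dx_1=u\,dt$, $dx_2=dW$, $Q=I$ and $x_0=0$, the optimal
control is $u\equiv0$. It has $p_1\equiv0$ and is singular on all of $U$.

\end{document}
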